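# Reversing Cause and Effect by Splitting Categories: The Uniform Channel Model under Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

The *uniform channel model* (UCM) orients a pair of categorical variables in the direction in which the rows of the conditional *probability mass function* (pmf) are permutations of each other. We ask whether this decision survives splitting the categories of the cause into subcategories that are irrelevant to the effect. The answer is governed by *escort* distributions, obtained by raising a pmf to a power $t$ and renormalizing. Some splitting makes the anticausal channel exactly uniform if, for all $t\ge1$, the escort of the effect marginal is interior to the convex hull of the escorts of the causal rows. Membership in the relative interior is necessary. Countably many subcategories thus make an open set of UCMs exactly reversible, including all positive ones with a binary effect, and one further split of the effect reverses the decision. We also determine, for almost every joint pmf, how fast the evidence against the anticausal model can vanish with $K$ categories. The rate is $1/\log^2K$, or $K^{-\kappa+o(1)}$ for an explicit $\kappa$, or faster than every power.

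## 1. Introduction

Deciding between $X\to Y$ and $Y\to X$ from observations requires a restricted class of mechanisms. For discrete data, the proposals include additive noise (Peters et al., 2011), low-entropy noise (Kocaoglu et al., 2017), and ordinal regression with permuted labels (Ni, 2022); see Ni (2026) for a survey. Figueiredo and Oliveira (2023) use *uniform channels* (UCs), whose rows are permutations of a common pmf $\gamma$. They prove that, on fixed finite alphabets, the parameters for which both directions are uniform form a null set.

Alphabets, however, are chosen by whoever records the data. An occupation may be coded with eight categories or with eight hundred. If the extra detail has no bearing on the effect, it only duplicates rows of the causal channel, which remains uniform. *Can such detail make the anticausal channel uniform too, and how much of it is needed?* To our knowledge, this has not been asked.

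The closest mathematics comes from entanglement catalysis. There, power sums decide whether one pmf majorizes another after both are multiplied by an independent catalyst (Klimesh, 2007; Turgut, 2007). The orders $t\ge1$ suffice up to $\ell_1$ closure (Aubrun and Nechita, 2008). Our problem requires *equality* of several sorted pmfs. An independent catalyst cancels from such an equality, and there is no slack for perturbing the probabilities into powers of a single number, as Turgut does. We instead solve a linear system over Dirichlet series with nonnegative integer coefficients. We borrow the local-to-global strategy used for polynomial modules by Einsiedler et al. (2003), and the idea of positive multipliers from Pólya (1928) and Motzkin and Straus (1969).

Our contributions are:

- A criterion for a splitting to make the anticausal channel exactly uniform. It is necessary and sufficient for almost every joint pmf whose cause has at least as many categories as its effect.
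- The exact exponent at which the population likelihood-ratio statistic can decay with the number of categories.
- A proof that exact reversal is possible for every cause distribution under symmetric noise, and with probability tending to one for random UCMs with many cause categories.

Section 2 treats exact reversal, Section 3 bounds the number of categories, Section 4 considers specific channels, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Refinements and Uniform Channels

### 2.1 Splitting Categories

Let $X\in\{1,\dots,m\}$ and $Y\in\{1,\dots,n\}$, with $m,n\ge2$, have a strictly positive joint pmf $P$. Write $\theta_{xy}=p_{Y|X}(y|x)$ and $q=p_Y$, and let $\theta_x$ be row $x$ of $\theta$. Unless stated, $\theta$ need not be a UC.

**Definition 1 (Refinement).** A *refinement* of $X$ is a variable $\tilde X=(X,Z)$, where $Z$ takes finitely or countably many values and $Z\perp\!\!\!\perp Y\mid X$. Categories of probability zero are discarded. The refinement is *balanced* if $p_{\tilde X|Y}$ is a UC.

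**Proposition 2.** *Let $\theta$ be a UC, let $X$ and $Y$ be dependent, and let $\tilde X$ be balanced. Then $(\tilde X,Y)$ is uniform in both directions. Splitting a suitable category of $Y$ with a fair coin gives a pair $(\tilde X,\tilde Y)$ that is uniform only in the direction $\tilde Y\to\tilde X$.*

**Proof:** Refining the input of a channel only duplicates its rows. Hence $p_{Y|\tilde X}$ and $p_{\tilde X|\tilde Y}$ are UCs. Split a category $y_0$ for which $\theta_{xy_0}$ is not constant in $x$. Row $(x,z)$ of $p_{\tilde Y|\tilde X}$ then has sum of squares $\|\gamma\|_2^2-\theta_{xy_0}^2/2$, which is not constant. ∎

Put
$$\nu_x=p_{X|Y}(x|1),\qquad \ell_{xy}=\frac{p_{X|Y}(x|y)}{\nu_x}=\frac{\theta_{xy}/q_y}{\theta_{x1}/q_1}.$$
A refinement amounts to choosing, for each $x$, a multiset $A_x$ of positive numbers with sum $\nu_x$, namely the numbers $\nu_xp_{Z|X}(z|x)$. Row $y$ of $p_{\tilde X|Y}$ is the union of the multisets $\ell_{xy}A_x$.

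A summable multiset is determined by its *power sums* for large $t$. Write $A_x(t)=\sum_{a\in A_x}a^t$, and let $B(t)$ be the $(n-1)\times m$ matrix with columns $b_x(t)=(\ell_{xy}^t-1)_{y\ge2}$. The refinement is therefore balanced if and only if
$$\sum_xA_x(t)\,b_x(t)=0\qquad\text{for all }t\ge1.\tag{1}$$

### 2.2 Escort Polytopes

The *escort* of order $t\ne0$ of a positive pmf $v$ is $v^{(t)}_y=v_y^t/\sum_{y'}v_{y'}^t$. For $t=0$, we use its derivative up to scale, $v^{(0)}_y=\log v_y-\frac1n\sum_{y'}\log v_{y'}$.

**Definition 3 (Interior and exterior orders).** Let $\mathcal P_t$ be the convex hull of $\theta_1^{(t)},\dots,\theta_m^{(t)}$. The order $t$ is *interior* if $\mathcal P_t$ has dimension $n-1$ and contains $q^{(t)}$ in its relative interior. It is *exterior* if $q^{(t)}\notin\mathcal P_t$.

Dividing coordinate $y$ by $q_y^t$ turns $q^{(t)}$ and $\theta_x^{(t)}$ into positive multiples of $\mathbf 1$ and $(\ell^t_{xy})_y$. For $t\neq0$, it follows that:

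- $q^{(t)}$ is in the relative interior of $\mathcal P_t$ exactly when $\ker B(t)$ contains a strictly positive vector;
- $t$ is interior exactly when, in addition, $B(t)$ has rank $n-1$;
- $t$ is exterior exactly when $0\notin\operatorname{conv}\{b_x(t)\}$.

For $t=0$, the same statements hold with $B'(0)=(\log\ell_{xy})$ in place of $B(t)$.

Since $B(1)\nu=0$, the order $1$ is interior if and only if $P$ has rank $n$. In that case, let $(t_-,t_+)$ be the largest interval of positive interior orders containing $1$. It is open, and $0\le t_-<1<t_+\le\infty$.

### 2.3 Exact Reversal

We begin with binary variables. The following tables are $63$ times joint pmfs, with the cause indexing the rows:
$$\begin{bmatrix}40&5\\2&16\end{bmatrix}\longrightarrow\begin{bmatrix}32&4\\8&1\\2&16\end{bmatrix}\longrightarrow\begin{bmatrix}16&16&4\\4&4&1\\1&1&16\end{bmatrix}.$$
The first step splits a row in proportions $4:1$, and the second halves a column. The UCM criterion successively selects the causal direction, abstains, and selects the anticausal direction.

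With countably many categories, special numbers are not needed. If $m=n=2$ and $\ell_{12}<1<\ell_{22}$, split the two categories geometrically, with ratios $\ell_{12}$ and $1/\ell_{22}$. Then (1) reduces to $\nu_1(1-\ell_{12})=\nu_2(\ell_{22}-1)$, which always holds. The general result is as follows.

**Theorem 4.**

*(a) If a balanced refinement exists, then $q^{(t)}$ lies in the relative interior of $\mathcal P_t$ for all $t\ge1$. If a finite one exists, this holds for all real $t$.*

*(b) If every $t\ge1$ is interior, a balanced refinement exists. For any $s\in(t_-,1)$, it can be chosen with $\sum_{\tilde x}p_{\tilde X}(\tilde x)^s<\infty$, and thus with finite entropy.*

*(c) If every real $t$ is interior and the $\ell_{xy}$ are integer powers of a common number, a finite balanced refinement exists.*

The proof, in Appendix A, first solves (1) with exponential sums that have positive values but signed coefficients. A common multiplier then removes the signs.

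**Remark 5.** Part (b) cannot hold with finite refinements. If $|A_x|=k_x<\infty$, differentiating (1) at $t=0$ gives $\prod_x\ell_{xy}^{k_x}=1$. For a given $\theta$, this leaves only countably many possible $q$. Theorem 4 is thus consistent with generic identifiability on finite alphabets.

## 3. Refinements with a Bounded Number of Categories

For a finite refinement, let $a_y=(a_{yk})_k$ be row $y$ of $p_{\tilde X|Y}$, sorted in nonincreasing order. Set
$$\bar a=\sum_yq_ya_y,\qquad D=\sum_yq_y\,\mathrm{KL}(a_y\,\|\,\bar a).$$
Figueiredo and Oliveira (2023) fit a UC by sorting and averaging the empirical rows. With $N$ samples, their anticausal likelihood-ratio statistic therefore satisfies $G^2/(2N)\to D$ almost surely.

The quantity $D$ also limits every other test. Replacing each row by the matching permutation of $\bar a$ gives an anticausal UCM at divergence $D$ from the truth. By Pinsker's inequality, a level-$\alpha$ test of the anticausal model has power at most $\alpha+\sqrt{ND/2}$.

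Let $D_K$ be the infimum of $D$ over refinements with at most $K$ categories. Call $P$ *regular* if it has rank $n$ and each of $t_-,t_+$ that lies in $(0,\infty)$ is a limit of exterior orders.

**Theorem 6.** *If $m\ge n$, almost every $P$ is regular. For every regular $P$,*
$$\lim_{K\to\infty}\frac{-\log D_K}{\log K}=\kappa:=\begin{cases}\dfrac{(t_+-1)(1-t_-)}{t_+-t_-},&t_+<\infty,\\[3mm]\dfrac{1-t_-}{t_-},&t_+=\infty,\end{cases}$$
*where $1/0=-\log0=\infty$. For any $P$ of rank $n$, the lower limit is at least $\kappa$.*

The proof is in Appendix B. Together with Theorem 4, it gives the following rule.

> **Escort criterion:** for every regular $P$, hence for almost every $P$ with $m\ge n$, a balanced refinement exists if and only if every order $t\ge1$ is interior.

The remaining case, $m<n$, has the rate familiar from entanglement embezzlement (van Dam and Hayden, 2003; Leung et al., 2013). Appendix C adapts their arguments to prove it.

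**Proposition 7.** *For every $P$, $D_K=O(1/\log^2K)$. If $m<n$, then $D_K=\Theta(1/\log^2K)$ for almost every $P$.*

## 4. Results for Specific Channels

### 4.1 Families of Reversible Models

Write $v^\downarrow$ for $v$ sorted in nonincreasing order.

**Corollary 8.** *Let $\theta$ be a UC with noise pmf $\gamma$, and let $X$ and $Y$ be dependent. A balanced refinement exists, and Proposition 2 reverses the decision, in each of these cases:*

1. *$n=2$.*
2. *$\gamma=(\alpha,\beta,\dots,\beta)$ with $\alpha>\beta$, and every $y$ is the mode of some row.*
3. *All permutations of $\gamma$ occur as rows, and $\gamma_i^\downarrow/q_i^\downarrow$ is strictly decreasing in $i$.*

*Within cases 1 and 3, for fixed row permutations, the parameters $(p_X,\gamma)$ admitting a finite balanced refinement are dense.*

**Proof:** In case 1, some $\ell_{x2}$ exceeds $1$ and another is below $1$. Hence every real order is interior.

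In case 2, for $t>0$, $\mathcal P_t$ consists of the pmfs whose entries are all at least $((\alpha/\beta)^t+n-1)^{-1}$. Put $r_y=q_y/\min q\ge1$. Since $\min q>\beta$, we have $\sum_y(r_y-1)<\alpha/\beta-1$. For $t\ge1$, the function $u\mapsto(1+u)^t-1$ is increasing and superadditive on $[0,\infty)$. Thus $\sum_yr_y^t<(\alpha/\beta)^t+n-1$, which says that $t$ is interior.

In case 3, we use Rado's theorem (Marshall et al., 2011): the convex hull of the permutations of a vector is the set of vectors it majorizes. For $t\ne0$, the ratio of the sorted entries of $\gamma^{(t)}$ to those of $q^{(t)}$ is strictly decreasing. For $t=0$, their difference is strictly decreasing. Since the totals agree, every proper partial sum is strictly larger for $\gamma^{(t)}$. Every real order is therefore interior.

Finally, cases 1 and 3 are open conditions under which $\theta$ has rank $n$. The map $(p_X,\gamma)\mapsto(q,\gamma)$ is then a submersion, hence open. So the parameters for which all $\log(q_y/q_1)$ and $\log(\gamma_y/\gamma_1)$ are rational are dense, and Theorem 4(c) applies to them. ∎

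Case 3 is typical for large cause alphabets. Fix $\gamma$ with distinct positive entries. Draw the $m$ permutations uniformly and $p_X$ uniformly from the simplex, all independently. Then
$$\mathbb E\|q-\mathbf 1/n\|_2^2=\frac{2}{m+1}\,\|\gamma-\mathbf 1/n\|_2^2\longrightarrow0.$$
Both requirements of case 3 thus hold with probability tending to one as $m\to\infty$.

### 4.2 Two Exponents

Take $m=n=3$, and let row $x$ have the distinguished entry of $\gamma$ in position $x$. Each $\mathcal P_t$ is a triangle defined by a common bound on the coordinates. An order $t>0$ is interior where the function $f$ below is positive, and exterior where it is negative. A sum of three exponentials has at most two real zeros, and here one is $t=0$. Both pmfs are therefore regular.

| $\gamma$ | $p_X$ | $q$ | $f(t)$ | $(t_-,t_+)$ | Balanced refinement | $D_K$ |
|---|---|---|---|---|---|---|
| $(9,1,1)/11$ | $(35,35,2)/72$ | $(4,4,1)/9$ | $9^t+1-2\cdot4^t$ | $(1/2,\infty)$ | only infinite | $K^{-1+o(1)}$ |
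| $(1,7,7)/15$ | $(7,22,22)/51$ | $(7,5,5)/17$ | $2\cdot5^t-7^t-1$ | $(0,2)$ | none | $K^{-1/2+o(1)}$ |

## 5. Conclusions

The direction selected by the UCM depends on how finely the variables are recorded, even when the added detail is irrelevant. For a generic pmf with $m\ge n$, a single interval of escort orders decides both whether the anticausal channel can be made uniform and how fast uniformity can be approached.

These are worst-case results. Our refinements are tailored to $P$, and we do not claim that natural codings behave this way. We have not treated pmfs with zeros, classified the nonregular ones, or found the exact rate when $\kappa=\infty$.

## Appendix A. Proof of Theorem 4

An *exponential sum* is a finite sum $\sum_jc_jg_j^t$ with $c_j\in\mathbb Z$ and $g_j>0$. Let $\Gamma$ be the multiplicative group generated by the $\ell_{xy}$, and let $\mathcal R$ be the ring of exponential sums with all $g_j\in\Gamma$. A *relation* is a vector $w\in\mathcal R^m$ with $B(t)w(t)\equiv0$. A vector is called positive if all its entries are strictly positive.

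**Lemma 9.** *Let $I\ni1$ be a closed, possibly unbounded interval of interior orders. If $0\in I$, assume that $\Gamma$ is cyclic. Then there are finitely many relations $w^j$, each positive on $I$, and numbers $\alpha_j>0$ such that $\nu=\sum_j\alpha_jw^j(1)$.*

**Proof:** Fix $g\in\Gamma$ with $g>1$, taking a generator if $\Gamma$ is cyclic.

*Local solutions.* Let $t_0\in I\setminus\{0\}$. Choose $n-1$ columns of $B$ whose determinant $\delta(t)$ is nonzero at $t_0$. Assign rational constants to the unknowns of the other columns, and solve $Bv=0$ by Cramer's rule. Multiplying by $\delta^2$ and a positive integer gives a relation. Its direction at $t_0$ can be made arbitrarily close to that of any positive vector of $\ker B(t_0)$. In particular, it can be made positive near $t_0$.

At $t_0=0$, apply the same argument to $B(t)/(g^t-1)$. This matrix has entries in $\mathcal R$ and equals $B'(0)/\log g$ at $0$.

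At an infinite endpoint of $I$, order the fraction field of $\mathcal R$ by eventual sign. Stiemke's alternative holds over any ordered field: either $Bv=0$ has a positive solution, or some $c^\top B$ is nonnegative and nonzero. The latter, evaluated near the endpoint, would contradict the existence of a positive vector in $\ker B(t)$. Multiplying a positive solution by squared denominators gives a relation that is positive near the endpoint.

*Gluing.* The coordinate $\zeta=g^t/(1+g^t)$ identifies the closure of $I$ in $[-\infty,\infty]$ with a compact subinterval of $[0,1]$. Cover it by finitely many neighborhoods on which relations $v^i$ are positive. Arrange that $t=1$ and each infinite endpoint belong only to the neighborhoods chosen for them.

Take a subordinate partition of unity $\chi_i$. Extend each $\chi_i$ continuously to $[0,1]$ so that it is identically $0$ or $1$ near each end. The vector $\omega=\sum_i\chi_iv^i$ is positive on $I$ and equals a single $v^i$ near each infinite endpoint. Nonzero exponential sums eventually grow and decay at most exponentially. Hence there are an integer $L$ and a number $c>0$ such that
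$$\omega_x\ge c\,\zeta^L(1-\zeta)^L\sum_i|v_x^i|\qquad\text{on }I,\text{ for all }x.$$

For any $\varepsilon>0$, there are rational polynomials $\psi_i$ with $|\psi_i-\chi_i|\le\varepsilon\zeta^L(1-\zeta)^L$. To find them, subtract from $\chi_i$ a rational polynomial matching it to order $L$ at both ends, divide by $\zeta^L(1-\zeta)^L$, and apply Weierstrass's theorem.

The vector $\sum_i\psi_i(\zeta)v^i$ then agrees with $\omega$ up to relative error $\varepsilon/c$ in each entry. Multiplying it by a power of $1+g^t$ and a positive integer gives a relation, which is positive on $I$ when $\varepsilon<c$.

*The value at $1$.* Let $\mathcal C$ be the set of positive vectors of $\ker B(1)$. It is convex and relatively open. By the construction, the positive combinations of the values $w(1)$ of relations positive on $I$ form a dense convex subset of $\mathcal C$. Such a subset is all of $\mathcal C$, so it contains $\nu$. ∎

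In the setting of Lemma 9, $w(t)=\sum_j\alpha_j^tw^j(t)$ is a vector of exponential sums satisfying
$$B(t)w(t)\equiv0,\qquad w>0\text{ on }I,\qquad w(1)=\nu.\tag{2}$$

The next lemma needs no arithmetic condition on the bases. Its second step is a Pólya-type argument; Motzkin and Straus (1969) give related results for power series with real coefficients.

**Lemma 10.** *Let $s>0$, and let $f$ be an exponential sum that is positive on $[s,\infty)$. There is a nonempty multiset $F$ of positive numbers, with $F(s)<\infty$, such that $F(t)f(t)$ is the power sum of a multiset for $t\ge s$.*

**Proof:** Dividing by the dominant exponential, we may assume that
$$f(t)=c_0+\sum_{j=1}^Jc_je^{-\lambda_jt},\qquad c_0>0,\quad\lambda_j>0.$$
The case $J=0$ is trivial. Choose $s'\in(0,s)$ and $\varepsilon>0$ with $f\ge3\varepsilon$ on $[s',\infty]$.

*Lifting to a box.* For any $\eta>0$, Dirichlet's simultaneous approximation theorem gives arbitrarily large $T_0$ such that every $T_0\lambda_j$ is at distance less than $\eta$ from an integer. Take $\eta$ small and $T=T_0+\eta/\min_j\lambda_j$. Then
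$$T\lambda_j=n_j+\mu_j,\qquad n_j\in\mathbb N,\quad\mu_j>0,\quad\mu_0:=1-\sum_{j\ge1}\mu_j>0.$$
Define
$$Q(z_0,\dots,z_J)=c_0+\sum_{j=1}^Jc_j(z_0z_1\cdots z_J)^{n_j}z_j.$$
The substitution $z_i=e^{-t\mu_i/T}$ turns $Q$ into $f$.

Consider any point of the box $0\le z_i\le\rho_i:=e^{-s'\mu_i/T}$. The product $\xi=\prod_iz_i$ equals $e^{-t/T}$ for some $t\in[s',\infty]$. Both $\xi^{n_j}z_j$ and $e^{-\lambda_jt}$ lie in $[\xi^{n_j+1},\xi^{n_j}]$, an interval of length at most $1/(n_j+1)$. For large $T$, it follows that $Q\ge2\varepsilon$ on the whole box. Fix such a $T$.

*The multiplier.* The series $G=\prod_i(1-z_i/\rho_i)^{-M}$ has coefficients
$$G_k=\prod_i\binom{k_i+M-1}{k_i}\rho_i^{-k_i}\ge1,\qquad k\in\mathbb N^{J+1}.$$
For each monomial $z^e$ of $Q$ and large $M$,
$$\frac{G_{k-e}}{G_k}=\prod_i\prod_{h=0}^{e_i-1}\frac{\rho_i(k_i-h)}{k_i+M-1-h}=\prod_i\Big(\frac{\rho_ik_i}{k_i+M-1}\Big)^{e_i}+O(1/M),$$
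uniformly in $k$. This includes the case in which some $k_i<e_i$, where $G_{k-e}=0$. Thus $(GQ)_k/G_k$ is within $O(1/M)$ of a value of $Q$ on the box. For large $M$, we get $(GQ)_k\ge\varepsilon G_k\ge\varepsilon$ for every $k$.

Let $F$ be the series with coefficients $F_k=\lceil CG_k\rceil$, where $C=\varepsilon^{-1}\sum_{j\ge0}|c_j|$. Rounding changes each coefficient of $CGQ$ by at most $\sum_{j\ge0}|c_j|$. Hence $F$ and $FQ$ both have nonnegative integer coefficients. Both converge when all $z_i<\rho_i$. Substituting $z_i=e^{-t\mu_i/T}$ turns them into the required power sums, convergent for $t>s'$. ∎

**Proof of Theorem 4:** (a) By (1), $(A_x(t))_x$ is a positive vector in $\ker B(t)$. For a finite refinement, (1) holds for all real $t$, and its derivative at $0$ gives a positive vector in $\ker B'(0)$.

(b) Take $w$ as in (2), with $I=[s,\infty)$. Apply Lemma 10 to each $w_x$, and let $F(t)$ be the product of the $m$ multipliers. Products of power sums are power sums, so
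$$A_x(t)=F(1)^{-t}F(t)\,w_x(t)$$
defines multisets $A_x$. They satisfy (1), $A_x(1)=\nu_x$, and $A_x(s)<\infty$. The category corresponding to $a\in A_x$ has probability $ap_X(x)/\nu_x$, which gives the stated summability.

(c) Apply Lemma 9 with $I=\mathbb R$. Each $w_x^j$ is a Laurent polynomial in $z=g^t$ that is positive on $(0,\infty)$. By Pólya (1928), a polynomial positive on $[0,\infty)$ has nonnegative coefficients after multiplication by $(1+z)^M$, for all large $M$. After factoring out a power of $z$, this applies to every $w_x^j$. Therefore
$$A_x(t)=\sum_j\Big(\frac{\alpha_j}{(1+g)^M}\Big)^t(1+g^t)^M\,w_x^j(t)$$
defines finite multisets that satisfy (1) and $A_x(1)=\nu_x$. ∎

## Appendix B. Proof of Theorem 6

Constants may depend on $P$ and on the chosen orders, but not on $K$ or on the refinement being bounded.

The ratios $a_{yk}/\bar a_k$ lie in $[0,1/\min q]$, where $u\log u-u+1$ is comparable to $(u-1)^2$. Hence
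$$C^{-1}D\le\sum_{y,k}\frac{(a_{yk}-\bar a_k)^2}{\bar a_k}\le CD.\tag{3}$$
Moreover, $(a_{yk}-\bar a_k)^2\le\sum_{y'}q_{y'}(a_{yk}-a_{y'k})^2$ and $(\sqrt{a_{yk}}+\sqrt{a_{y'k}})^2\le C\bar a_k$. It follows that
$$D\le C\max_{y,y'}\|\sqrt{a_y}-\sqrt{a_{y'}}\|_2^2\le C\max_{y,y'}\|a_y-a_{y'}\|_1.\tag{4}$$

### B.1 Upper Bounds

The *counting function* of a multiset gives, at $u>0$, the number of its elements exceeding $u$. The $\ell_1$ distance between two sorted vectors equals the $L^1$ distance between their counting functions.

**Lemma 11.** *Let $N_x:(0,\infty)\to[0,\infty)$ be nonincreasing, with $\int N_x=\nu_x$, and suppose that $\sum_xN_x(u/\ell_{xy})$ does not depend on $y$. For an integer $J\ge1$, put*
$$e_x=\int_0^\infty\big(N_x-\min(J,\lfloor N_x\rfloor)\big)\,du.$$
*Then $D_{m(J+1)}\le C\sum_xe_x$, where $C$ depends only on $P$.*

**Proof:** Almost everywhere, $\min(J,\lfloor N_x\rfloor)$ is the counting function of at most $J$ numbers with sum $\nu_x-e_x$. Adjoin $e_x$, if it is nonzero, to obtain $A_x$. The counting function of $A_x$ is within $2e_x$ of $N_x$ in $L^1$. The counting function of row $y$ is thus within $2\sum_x\ell_{xy}e_x$ of a function independent of $y$. Now apply (4). ∎

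*The case $t_+=\infty$.* Fix $s\in(t_-,1)$, and let $N_x$ be the counting functions of the refinement from Theorem 4(b). They are integer valued, and $N_x(u)\le Cu^{-s}$. Hence
$$e_x\le\int_{\{Cu^{-s}>J\}}Cu^{-s}\,du=O\big(J^{-(1-s)/s}\big).$$
Letting $s\downarrow t_-$ gives the exponent $\kappa$.

*The case $t_+<\infty$.* Fix $t_-<s<1<t<t_+$. Take $w_x(\tau)=\sum_jc_{xj}g_{xj}^\tau$ as in (2), with $I=[s,t]$. Define
$$\phi(u)=u^{-s}\big(1+u^{(t-s)/L}\big)^{-L},\qquad\phi_x(u)=\sum_jc_{xj}\,\phi(u/g_{xj}).$$
The local exponent $\tau(u)=-d\log\phi/d\log u$ lies in $[s,t]$, and its derivative in $\log u$ is $O(1/L)$. Uniformly in $u$, this gives
$$\phi_x(u)=\phi(u)\big(w_x(\tau(u))+O(1/L)\big).$$
Fixing a large $L$, we obtain $0<\phi_x(u)\le C\min(u^{-s},u^{-t})$. Put
$$\Phi_x(u)=\Big(\int_0^\infty\phi\Big)^{-1}\int_u^\infty\phi_x(v)\,\frac{dv}v.$$
These functions are decreasing and satisfy $\Phi_x\le C\min(u^{-s},u^{-t})$. By Fubini's theorem, $\int\Phi_x=\sum_jc_{xj}g_{xj}=\nu_x$.

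By (2), the exponential sum $\sum_{x,j}c_{xj}(g_{xj}\ell_{xy})^\tau$ does not depend on $y$. Distinct exponentials are linearly independent, so neither does $\sum_x\phi_x(u/\ell_{xy})$. Lemma 11 therefore applies to $N_x(u)=M\Phi_x(Mu)$, for any $M>0$, with
$$e_x\le\int\min(1,N_x)+\int_{\{N_x>J\}}N_x\le CM^{-(t-1)/t}+C(M/J)^{(1-s)/s}.$$
Here the first integral is bounded using $\Phi_x\le Cu^{-t}$, and the second using $\Phi_x\le Cu^{-s}$. The choice $M=J^{t(1-s)/(t-s)}$ makes both terms $O(J^{-(t-1)(1-s)/(t-s)})$. Finally, let $s\downarrow t_-$ and $t\uparrow t_+$.

### B.2 Lower Bounds

Let $\tau>0$ be exterior. Separating $0$ from the $b_x(\tau)$ and rescaling gives $c\in\mathbb R^n$ with
$$\sum_yc_y=0,\qquad\sum_yc_y\ell_{xy}^\tau\ge\sum_y\ell_{xy}^\tau\quad\text{for all }x.$$
Consider any refinement with at most $K$ categories. Multiplying by $A_x(\tau)$ and summing over $x$ yields
$$\sum_k\sum_yc_ya_{yk}^\tau\ge\sum_k\sum_ya_{yk}^\tau\ge\sum_k\bar a_k^\tau.$$

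Call $k$ *bad* if $|a_{yk}/\bar a_k-1|>\delta$ for some $y$. Since $\sum_yc_y=0$, a small fixed $\delta$ ensures that $\sum_yc_ya_{yk}^\tau\le\frac12\bar a_k^\tau$ whenever $k$ is not bad. For bad $k$, this sum is at most $C\bar a_k^\tau$. Therefore
$$\sum_k\bar a_k^\tau\le C\sum_{k\text{ bad}}\bar a_k^\tau.$$
By (3), $\sum_{k\text{ bad}}\bar a_k\le CD$. For exterior orders $t>1$ and $s\in(0,1)$, superadditivity and Hölder's inequality give, respectively,
$$\sum_k\bar a_k^t\le CD^t,\qquad\sum_k\bar a_k^s\le CD^sK^{1-s}.\tag{5}$$
The second bound also holds trivially for $s=0$.

Suppose that $t_+<\infty$. Put $\lambda=(1-s)/(t-s)$, so that $\lambda t+(1-\lambda)s=1$. Hölder's inequality and (5) give
$$1=\sum_k\bar a_k\le\Big(\sum_k\bar a_k^t\Big)^\lambda\Big(\sum_k\bar a_k^s\Big)^{1-\lambda}\le CD\,K^{(t-1)(1-s)/(t-s)}.$$
By regularity, we may let $t\to t_+$ and $s\to t_-$ through exterior orders, taking $s=0$ if $t_-=0$.

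If $t_+=\infty$ and $t_->0$, then $\sum_k\bar a_k^s\ge1$ and (5) give $D\ge C^{-1}K^{-(1-s)/s}$. Again let $s\to t_-$. If $(t_-,t_+)=(0,\infty)$, no lower bound is needed.

### B.3 Almost Every Joint pmf Is Regular

Let $m\ge n$ and $d=n-1$. Almost every $P$ has rank $n$. At such a $P$, the map $P\mapsto\Lambda=(\log\ell_{xy})_{x,\,y\ge2}\in\mathbb R^{md}$ has a smooth local right inverse: project $\nu$ onto the kernel of the perturbed $B(1)$, normalize, and set $P(x,y)=q_y\nu_x\ell_{xy}$. The map is thus a submersion, so it suffices to discard a null set of $\Lambda$.

The maximal minors of a $d\times m$ matrix of indeterminates are irreducible and pairwise nonproportional. Their product $\Pi$ is square-free, so $\{\Pi=0,\ \nabla\Pi=0\}$ has codimension at least two. The entrywise map $\Lambda\mapsto e^\Lambda-1$ is a diffeomorphism onto its image, and it sends $t\Lambda$ to $B(t)$.

Almost every ray $\{t\Lambda:t>0\}$ misses the preimage of that singular set. By Sard's theorem, applied to radial projection, almost every ray meets the rest of the preimage of $\{\Pi=0\}$ transversally. For almost every $\Lambda$, all positive zeros of $t\mapsto\Pi(B(t))$ are therefore simple.

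Fix such a $\Lambda$, and let $t_0\in(0,\infty)$ be $t_-$ or $t_+$. Then $0$ belongs to $\operatorname{conv}\{b_x(t_0)\}$ but not to its interior. Choose $c\ne0$ with $\langle c,b_x(t_0)\rangle\ge0$ for all $x$. Carathéodory's theorem in $c^\perp$ gives
$$0=\sum_{x\in S}\lambda_xb_x(t_0),\qquad\lambda_x>0,\quad\sum_{x\in S}\lambda_x=1,\quad|S|\le d.$$
At most one maximal minor vanishes at $t_0$. Since $m\ge d+1$, this forces three things: $|S|=d$, the vectors indexed by $S$ span $c^\perp$, and $\langle c,b_x(t_0)\rangle>0$ for $x\notin S$.

Let $E(t)$ have rows $b_x(t)$, $x\in S$. Its adjugate at $t_0$ is $\rho\,c\lambda^\top$ for some $\rho\ne0$. The vector $c(t)=\rho^{-1}\operatorname{adj}(E(t))\mathbf 1$ satisfies $c(t_0)=c$ and
$$\langle c(t),b_x(t)\rangle=\rho^{-1}\det E(t)\qquad(x\in S).$$
This determinant has a simple zero at $t_0$. On one side of $t_0$, sufficiently close to it, all $m$ inner products $\langle c(t),b_x(t)\rangle$ are thus positive. Those orders are exterior. ∎

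## Appendix C. Proof of Proposition 7

**Proof:** For the upper bound, we use the sine profile that Leung et al. (2013) attribute to Harrow and Shor. Let $\alpha_j=\sqrt{2/(L+1)}\,\sin(\pi j/(L+1))$ for $0\le j\le L+1$. Let $Z_y$ be a string whose length is $j$ with probability $\alpha_j^2$ and whose letters are independent draws from $p_{X|Y}(\cdot|y)$. Take $Z=(Z_1,\dots,Z_n)$, with components independent of each other and of $(X,Y)$.

Given $Y=y$, appending $X$ to $Z_y$ is an injective relabeling of $\tilde X$. It produces the law of $Z$ with $\alpha_j$ replaced by $\alpha_{j-1}$ in component $y$. Sorting cannot increase Euclidean distance, so
$$\Big\|\sqrt{a_y}-\sqrt{p_Z^\downarrow}\Big\|_2^2\le\sum_{j=1}^{L+1}(\alpha_j-\alpha_{j-1})^2=O(L^{-2}).$$
There are at most $m^{n(L+1)+1}$ categories, and (4) gives the claim.

For the lower bound, let $m<n$. Append the column $(H(X|Y=y))_y$ to the $n\times m$ matrix $p_{X|Y}$. The determinant of the first $m+1$ rows is analytic in $P$. By strict concavity of entropy, it is nonzero when the first $m$ rows of $p_{X|Y}$ are independent and row $m+1$ is their average. It is therefore nonzero for almost every $P$. For such a $P$, there is $c\in\mathbb R^n$ with
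$$\sum_yc_y\,p_{X|Y}(\cdot|y)=0,\qquad\sum_yc_yH(X|Y=y)=1.$$
In particular, $\sum_yc_y=0$. For any finite refinement, the chain rule gives
$$H(a_y)=H(X|Y=y)+\sum_xp_{X|Y}(x|y)\,H(Z|X=x).$$
Thus $\sum_yc_y(H(a_y)-H(\bar a))=1$, and $|H(a_y)-H(\bar a)|\ge1/\|c\|_1$ for some $y$.

Two pmfs on $K$ points at total variation distance $\eta$ have entropies differing by at most $\eta\log K+h(\eta)$, where $h$ is the binary entropy. Hence $a_y$ and $\bar a$ are at distance at least $C^{-1}/\log K$. Pinsker's inequality gives $D\ge C^{-1}/\log^2K$. ∎
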